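# Consistent Group Recommendations: Axioms, Random Delegations, and Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the consistent trust-based group recommendation systems for three or more alternatives, on networks with real trust weights in which every agent can reach a voter. Consistency means that a common recommendation survives two kinds of merging: of two groups, and of two trust lists of one agent. We also assume anonymity, unanimity, independence of unreachable agents, continuity, and overwhelming majority.

The systems satisfying these axioms are exactly the *delegation systems*. In such a system each undecided agent follows a randomly chosen trustee, and votes and cycles are weighted by distance and length. If we further require that an agent agree with unanimous trustees, only the damped group random walks remain. A proxy axiom then leaves only the plain group random walk. No trust propagation axiom is used. With two alternatives all three characterizations fail.

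## 1 Introduction

Online services often advise several people at once: a family choosing a film, or friends choosing a restaurant. Some members of the group know the options, and the others rely on people they trust. The axiomatic approach asks which requirements such advice should meet, and then which systems meet them.

Lev and Tennenholtz [13] brought this approach to groups. They gave an impossibility theorem and an axiomatization of a group random walk. As in the individual case [2], that axiomatization rests on graph transformations, such as trust propagation, that prescribe how influence multiplies along paths. A designer who doubts the random walk has much the same reason to doubt these axioms. Their paper closes by asking for a characterization of a whole family of acceptable systems, and for models with more than two recommendations.

We show that the second request is the key to the first. We retain the idea behind their internal consistency axiom: groups that agree separately should agree when merged. We apply the same idea to trust. If a group receives the same advice whether one agent listens to her colleagues or to her neighbors, it should receive that advice when she listens to both.

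Our networks have real weights, and every agent in them can reach a voter. Under five basic axioms we prove the following.

1. With at least three alternatives, the two consistency axioms characterize an explicit family of random delegation rules (Theorem 1). Scores, averaging, and multiplication along paths are all derived.
2. Within this family, the systems in which an agent agrees with unanimous trustees are exactly the damped random walks, the group versions of personalized PageRank. One more axiom isolates the undamped walk (Theorem 2).
3. With two alternatives, a nonlinear system outside the family satisfies every one of our axioms (Theorem 3).

Groups are essential to the argument. If consistency of trust lists is required only of recommendations to individuals, the classification is false (Example 3).

## 2 Related Work

Andersen et al. [2] characterized the individual random walk using trust propagation and scale invariance. Later work treated continuous recommendations [18] and distrust [4]. The closest paper to ours is [13], which adds a proportional inclusiveness axiom for groups. Axiomatizations of PageRank [1, 20] also rely on invariance under specified graph transformations. In Theorem 1 such transformations are replaced by consistency, and the outcome is a family with infinitely many parameters.

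Consistency is the reinforcement axiom of Young [21]. We use Myerson's version of his theorem [15] to obtain scores. Applied to a list of data, the axiom is the combination axiom of Gilboa and Schmeidler [6]. Billot et al. [3], and more recently Hamze Bajgiran and Owhadi [8], derive weighted averages from a related axiom when the range has dimension at least two. They study a single aggregation step, and they assume that the vector assigned to a merged list lies on the segment between the vectors of its parts.

Here only the winning alternatives are observed. This gives betweenness, in the sense of Dekel [5], only for differences of two scores. That is much weaker: logarithmic scores have this property, as do scores built from the straight-line webs of Graf and Sauer [7]. Our main tasks are to exclude such scores and to handle many agents who trust one another in cycles.

Special members of our family appear in liquid democracy. Zhang and Grossi [22] study both independent random delegation and the splitting of voting weight. Utke and Schmidt-Kraepelin [19] use the Markov chain tree theorem to identify a random branching rule with a random walk rule. Weights on cycles are familiar in probability, from loop-weighted walks [9] and cycle-rooted spanning forests [11]. Our contribution is to show that the axioms force rules of this kind.

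## 3 Preliminaries and Model Definitions

Fix a finite set $A$ of at least two alternatives, and let $e_a\in\mathbb R^A$ be the unit vector of $a$.

**Definition 1.** A **voting network** $G$ has a finite set $N$ of agents, divided into *voters* $W$ and *nonvoters* $U$. Each voter votes for one alternative and trusts nobody. Each nonvoter $u$ has a *trust list* $w_u=(w_{uv})_{v\ne u}$ of nonnegative reals, and *trusts* $v$ if $w_{uv}>0$. An agent *reaches* herself and everyone to whom a path of trust leads. We require that every agent reach a voter, and we call such weights *admissible*.

**Definition 2.** A **group recommendation system** assigns a nonempty set $R_G(C)\subseteq A$ to every voting network $G$ and every nonempty group $C\subseteq N$. It has **scores** $t_c\in\mathbb R^A$, which depend on $G$, if
$$R_G(C)=\arg\max_{a\in A}\sum_{c\in C}t_c(a).$$

For $A=\{+,-\}$, a tie is the recommendation $0$ of [13].

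**Definition 3.** Let $\kappa,\gamma>0$ and $0<\delta\le1$. From a nonvoter $u$, a walk moves to $v$ with probability proportional to $w_{uv}$ if $v$ is a voter, and to $\kappa w_{uv}$ otherwise. Started at $c$, it first meets a voter after $\ell$ steps, and this voter votes for $a$. Put $h_c=\mathbb E[\delta^\ell e_a]$.

The **damped group random walk** has scores $t_c=h_c$ for voters and $t_c=\gamma h_c$ for nonvoters. The **group random walk** is the case $\kappa=\gamma=\delta=1$.

We add the members' values, as the proof and the worked example in [13] do. The definition printed there adds their signs, which is a different rule.

**Definition 4.** Let $\kappa>0$, let $\sigma_1,\sigma_2,\ldots>0$, let $\theta_2,\theta_3,\ldots\ge0$, and put $\sigma_0=1$. A *selection* is a map $s:U\to N$ with $s(u)\neq u$ for all $u$. Define
$$w^s=\prod_{u\in U}w_{u\,s(u)},\qquad \lambda(s)=\kappa^{|s^{-1}(U)|}\prod_{\text{cycles }O\text{ of }s}\theta_{|O|}.$$
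Put $\nu_c(s)=\sigma_\ell e_a$ if following $s$ from $c$ leads in $\ell$ steps to a voter for $a$. Put $\nu_c(s)=0$ if it leads into a cycle. The **delegation system** with these parameters has scores
$$t_c=\frac{\sum_s\lambda(s)\,w^s\,\nu_c(s)}{\sum_s\lambda(s)\,w^s}.\tag{1}$$

The denominator is positive, because admissible weights support a selection without cycles. The number $\sigma_\ell$ is the worth of an opinion heard at distance $\ell$, relative to a member's own vote. The number $\kappa$ compares undecided trustees with decided ones. The number $\theta_k$ is the weight of $k$ agents deferring to one another in a circle.

**Example 1.** Three *test networks*, with all edges of weight $1$, display the parameters.

- *Chain.* If $c$ begins a path of $\ell$ edges to a voter for $a$, then $t_c=\sigma_\ell e_a$.
- *Fork.* Let $c$ trust a voter for $a$ and a nonvoter who trusts a voter for $b\ne a$. Then $t_c=(\sigma_1e_a+\kappa\sigma_2e_b)/(1+\kappa)$.
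- *Cycle.* Let $c$ lie on a cycle of $k$ nonvoters and also trust a voter for $a$. Then $t_c=\sigma_1e_a/(1+\kappa\theta_k)$.

## 4 The Axioms and their Motivation

### 4.1 The Basic Axioms

**Axiom 1: Anonymity** – *Names carry no information.* Renaming the agents does not change recommendations. Permuting the alternatives in all votes permutes the recommendations accordingly.

**Axiom 2: Unanimity** – *Uncontested advice is followed.* If every voter that $c$ reaches votes for $a$, then $R_G(\{c\})=\{a\}$.

**Axiom 3: Independence of Irrelevant Stuff (IIS)** – *Only those who are heard matter.* Deleting all agents that no member of $C$ reaches does not change $R_G(C)$.

**Axiom 4: Continuity** – *A loser remains a loser under small changes of trust.* Fix the agents, the votes, $C$, and $a$. The weights for which $a\in R_G(C)$ form a relatively closed subset of the admissible weights.

**Axiom 5: Overwhelming Majority** – *Nobody is infinitely more important than anybody else.* Let $C$ and $C'$ be groups in networks $G$ and $G'$. Take the disjoint union of $G'$ and $n$ copies of $G$. For all large $n$, the group made of $C'$ and the $n$ copies of $C$ is recommended a subset of $R_G(C)$.

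### 4.2 Consistency Axioms

The next axiom is Young's form of the internal consistency of [13]. It also says what happens to ties.

**Axiom 6: Group Consistency** – *Agreement survives merging groups.* If $C$ and $C'$ are disjoint and $R_G(C)\cap R_G(C')\neq\emptyset$, then $R_G(C\cup C')=R_G(C)\cap R_G(C')$.

An agent may keep two circles of acquaintances, or import her contacts from two services. Pooling them should not overturn a conclusion that each supports.

**Axiom 7: Trust Consistency** – *Agreement survives merging trust lists.* Let $G,G',G''$ be voting networks that differ only in the list of one nonvoter $z$, with $w''_z=w_z+w'_z$. If $R_G(C)\cap R_{G'}(C)\ne\emptyset$, then $R_{G''}(C)=R_G(C)\cap R_{G'}(C)$.

### 4.3 Influence Axioms

The last two axioms are not used in Theorem 1.

**Axiom 8: Local Unanimity** – *An agent agrees with unanimous trustees.* If $u$ is a nonvoter and $R_G(\{v\})=\{a\}$ for every $v$ she trusts, then $R_G(\{u\})=\{a\}$.

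**Axiom 9: Proxy** – *Copying a vote is the same as casting it.* Turn a voter into a nonvoter who trusts only a new voter, and let the new voter cast her former vote. Then no group of the original agents has its recommendation changed.

**Proposition 1.** *Every delegation system satisfies Axioms 1–7. Every damped group random walk satisfies Axioms 1–8. The group random walk also satisfies Axiom 9.*

*Proof.* Axioms 1, 2, 5 and 6 are immediate from the scores. Axiom 4 holds because the scores are continuous.

Axiom 3 is clear for walks. For (1), let $K$ be the set of nonvoters reached from $C$. If $w^s>0$, every cycle of $s$ lies inside $K$ or outside it. The choices outside $K$ therefore contribute the same factor to the numerator and the denominator.

For Axiom 7, it suffices that a group's total score be a linear function of $w_z$ divided by a positive scalar. This is visible in (1). For a walk, let $\tilde w$ denote the weights adjusted by $\kappa$. Then
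$$\sum_v\tilde w_{uv}(h_u-\delta h_v)=0\qquad(u\in U).\tag{2}$$
The walk is absorbed with probability one, so this system has a positive determinant. Only one equation involves $w_z$, and it does so linearly. Cramer's rule gives the required form.

Equation (2) also gives Axiom 8. Axiom 9 is clear when $\kappa=\gamma=\delta=1$. ∎

## 5 A Classification Result

**Theorem 1.** *Let $|A|\ge3$. A group recommendation system satisfies Axioms 1–7 if and only if it is a delegation system. Its parameters are unique.*

We use three published results.

- **Myerson's theorem** [15]. Consider a rule that chooses a nonempty subset of $A$ for every finite multiset of ballots from a finite ballot set, on which the permutations of $A$ act. Suppose the rule respects this action and satisfies reinforcement and overwhelming majority (the analogues of Axioms 6 and 5). Then it maximizes a sum of real score vectors attached to the ballots.
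- **Prenowitz's theorem** [16] (see also [14]), in a special case. A homeomorphism between convex plane domains that maps every chord in four fixed directions onto a chord is the restriction of a projective transformation.
- **Pexider's equation** [17]. Suppose that $\varphi_1(y_1)+\varphi_2(y_2)+\varphi_3(-y_1-y_2)=0$ on a connected open subset of the plane, and that the $\varphi_i$ are locally bounded. Then on the corresponding intervals they are affine with a common slope.

By Proposition 1, only necessity and uniqueness remain. Throughout the proof, $|A|\ge 3$ and $R$ satisfies Axioms 1–7.

The proof has five parts. Part 1 constructs scores, and Part 2 supplies geometric tools. Part 3 shows that scores are linear on very small networks. Part 4 shows that all scores are ratios of multilinear polynomials, and Part 5 computes the coefficients.

### Part 1: Build the scores

Adding a constant to all coordinates of a score changes nothing, so we regard scores as elements of $V=\mathbb R^A/\mathbb R\mathbf 1$. Write $t^{ab}=t(a)-t(b)$. The score of a group is the sum of its members' scores.

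**Lemma 1.** *$R$ has scores $t_c\in V$ that depend only on the part of the network reached by $c$, respect the symmetries of Axiom 1, and equal $e_a$ for a voter for $a$. Such scores are unique.*

*Proof.* A *type* is a network with a root who reaches everybody, taken up to renaming of agents. To a finite multiset of types, assign the recommendation for the roots in their disjoint union. To the empty multiset, assign $A$.

By Axioms 1, 3, 5 and 6, Myerson's theorem applies to any finite set of types that contains the lone voters and is closed under permutations of $A$. If $t$ represents the rule, so does $\tau\mapsto\pi^{-1}t(\pi\tau)$ for each permutation $\pi$, and so does the sum of these maps. We may therefore take $t$ symmetric. A lone voter for $a$ then has a multiple of $e_a$ as her score. The multiple is positive by Axiom 2, and we rescale it to $1$.

Now take $n$ copies of a type, $j$ lone voters for $a$, and $j+i$ lone voters for $b$, with $j$ large. The recommendation is $\{a\}$ exactly when the type has $t^{ab}>i/n$. So $R$ determines the scores, and the scores obtained from different finite sets of types agree.

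It remains to treat a group $C$ whose members reach common agents. For each $c\in C$, add disjoint copies of her type under all nonidentity permutations of $A$, and let $\bar C$ be the set of all their roots. Also add one unpermuted copy of each member's type, and let $C'$ be the set of those roots.

By symmetry, a member together with her permuted copies is recommended $A$. By Axiom 6, both $C\cup\bar C$ and $\bar C\cup C'$ are recommended $A$. Hence $R(C)=R(C\cup\bar C\cup C')=R(C')$. ∎

By symmetry and Axiom 2, the head of a chain of length $\ell$ ending at a voter for $a$ has score $\sigma_\ell e_a$ with $\sigma_\ell>0$. This defines $\sigma_\ell$.

Call a real function on a convex set **straight** if it is continuous and, on every segment, either constant or strictly monotone. A straight function that takes equal values at two points is constant on the whole chord through them.

**Lemma 2.** *Scores are continuous in the weights. Fix all lists except $w_z$. For every group and all $a,b$, the difference $t^{ab}$ of the group's score is straight on the cone of admissible lists $w_z$, and it is invariant under scaling $w_z$.*

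*Proof.* Fix $c$ and $a$. Choose a rational vector $q$ with $q^{ab}$ slightly below $t_c^{ab}$ for all $b\ne a$, and choose $n$ with $nq$ integral. Then $n$ copies of $c$, together with lone voters of total score $-nq\in V$, are recommended $\{a\}$. By Axiom 4 this persists for nearby weights. So each $t_c^{ab}$ is lower semicontinuous. Since $t_c^{ab}=-t_c^{ba}$, it is continuous.

Next, every element of $V$ is the score of some group. Let a nonvoter give weight $1$ to a voter for $a$, and weight $x\in[0,1]$ to one voter for each other alternative. Her score is a multiple of $e_a$ that moves continuously from $\sigma_1e_a$ to $0$. Sums of such scores exhaust $V$.

Let $f$ be the difference in the statement, let $w,w'$ be admissible lists of $z$, and let $y\in\mathbb R$. Enlarge the group by a group from a separate network. Choose its score so that, for each of $w,w',w+w'$, the recommendation is $\{a\}$, $\{a,b\}$ or $\{b\}$ according as $f>y$, $f=y$ or $f<y$.

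Apply Axiom 7 with $y=f(w)$ and with $y=f(w')$. It shows that $f(w+w')$ lies strictly between $f(w)$ and $f(w')$, unless all three are equal. In particular $f(nw)=f(w)$ for positive integers $n$, and continuity gives invariance under all positive scalings. The same betweenness then holds at every interior point of every segment, so $f$ is straight. ∎

### Part 2: The geometry of straight functions

In this part $D$ is a convex set with nonempty interior. Functions on $D$ are **projective** if they are ratios of affine functions with a common denominator that is positive on $D$.

A nonconstant ratio of affine functions determines its denominator up to a constant factor. Likewise, if three nonconstant ratios satisfy a linear relation with nonzero coefficients, their denominators are proportional. Both facts follow by homogenizing, since a pole that occurs in only one term cannot cancel.

**Lemma 3.** *If $f$ is straight on $D$ and takes values on both sides of $y$, then some affine function $\psi$ has the same sign as $f-y$ everywhere on $D$.*

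*Proof.* Separate the convex sets $\{f<y\}$ and $\{f>y\}$ by a nonconstant affine $\psi$. Both sets have interior, so they contain points $q^-$ and $q^+$, respectively, with $\psi(q^-)<0<\psi(q^+)$.

If $\psi(p)>0$, then $f\ge y$ near $p$ on the segment $[q^-,p]$, and strict monotonicity gives $f(p)>y$. Similarly $\psi(p)<0$ gives $f(p)<y$. A zero of $\psi$ is a limit of points of both kinds, so $f=y$ there. ∎

**Lemma 4.** *Let $f_1,f_2,f_3$ be straight on $D$ with sum zero. Let $L_1,L_2,Z$ be linearly independent affine functions. If $Z>0$, $f_1=L_1/Z$ and $f_2=L_2/Z$ on a nonempty open subset of $D$, then the same holds on all of $D$.*

*Proof.* Put $L_3=-L_1-L_2$. Let $O$ be the set of interior points near which $Z>0$ and $f_i=L_i/Z$ for all $i$.

First, $Z(q)>0$ whenever $q\in D$ lies on the boundary of an open convex set $B\subseteq O$. Otherwise continuity gives $Z(q)=L_1(q)=0$. Then $L_1/Z$ is constant along rays from $q$, so $f_1\equiv f_1(q)$ on $B$. This contradicts independence.

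Suppose $O\ne\operatorname{int}D$. Then some open ball $B\subseteq O$ has a boundary point $q\in\operatorname{int}D\setminus O$. The level hyperplanes of the three functions $L_i/Z$ through $q$ are distinct, so at least two of them meet $B$. The corresponding level hyperplanes through any $q'$ near $q$ also meet $B$.

On such a hyperplane, $f_i$ is constant inside $B$, so by straightness it has that same value at $q'$. Thus $f_i(q')=L_i(q')/Z(q')$ for two indices, and hence for all three. This puts $q$ in $O$, a contradiction.

Finally, the first observation with $B=\operatorname{int}D$ covers the boundary points of $D$. ∎

**Lemma 5.** *Let $D$ be a closed triangle. Suppose that $g$ is straight and that $f+rg$ is straight for all rational $r\ge0$. Then at least one of the following holds:*

1. *$(f(p)-f(q))(g(p)-g(q))\ge0$ for all $p,q\in D$;*
2. *$1,f,g$ are linearly dependent;*
3. *$f,g$ are projective.*

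*Proof.* Assume that cases 1 and 2 fail, and put $\Phi=(f,g)$. Call a chord *discordant* if one of $f,g$ strictly increases along it while the other strictly decreases.

The map $\Phi$ sends a discordant chord into a line. Indeed, if two consecutive increments of $\Phi$ along it were not parallel, some $f+rg$ with rational $r>0$ would rise over one and fall over the other.

Since case 1 fails, a discordant chord $\Gamma$ passes through some interior point $p$. We claim that $\Phi$ is injective near $p$. If not, it is constant on chords passing arbitrarily near $p$, and by taking a limit it is constant on a chord $\Gamma'$ through $p$. Choose $q\in\Gamma\setminus\{p\}$. Every chord joining $q$ to a point of $\Gamma'$ is discordant. So $\Phi$ maps the triangle spanned by $q$ and $\Gamma'$ into one line $\Lambda$ of negative slope.

Any chord through the interior of that triangle is then discordant, or has $\Phi$ constant on it. In either case the whole chord is mapped into $\Lambda$. These chords cover $D$, which gives case 2. This proves the claim.

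Fix four directions close to that of $\Gamma$. All chords in these directions that pass near $p$ are discordant. Take a small parallelogram around $p$ with sides in two of the directions. Its image is a quadrilateral, which is convex because at each corner both sides continue straight past the corner outside the image. By Prenowitz's theorem, $\Phi$ is a projective transformation on the parallelogram. Lemma 4, applied to $f,g,-f-g$, gives case 3. ∎

**Lemma 6.** *Let $D\subseteq\mathbb R^n_{\ge0}$ be a convex cone that is closed under adding nonnegative vectors and contains the triangle $\Delta$ spanned by three coordinate vectors. Let $f_1,f_2,f_3$ be straight and scale invariant on $D$, with sum zero. Suppose that $(f_1,f_2)$ is affine and injective on $\Delta$. Then $f_i=L_i/Z$ for linear forms $L_i,Z$ with $Z>0$ on $D$.*

*Proof.* Fix $p$ in the relative interior of $\Delta$. For $y$ near $f_i(p)$, Lemma 3 gives a function $\psi_{i,y}$ with the sign of $f_i-y$. It is linear because it vanishes along a ray. Normalize it to equal $f_i-y$ on $\Delta$.

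Take $p'\in\Delta$ near $p$, and put $y_i=f_i(p')$. We claim that
$$\psi_{1,y_1}+\psi_{2,y_2}+\psi_{3,y_3}=0.\tag{3}$$
This holds on the span of $\Delta$. Given $w\in D$, choose $\xi$ in that span so that the first two forms vanish at $w+\xi$. Adding a large multiple of $p'$ makes $\xi$ nonnegative. Then $f_1=y_1$ and $f_2=y_2$ at $w+\xi$, so $f_3=y_3$ there. Thus (3) holds at $w+\xi$, and hence at $w$.

For fixed $w$, the value $\psi_{i,y}(w)$ is bounded in $y$. To see this, choose $p^\pm\in\Delta$ at which $f_i$ is largest and smallest. For large $M$ and all $y$ near $f_i(p)$,
$$\psi_{i,y}(w+Mp^-)<0<\psi_{i,y}(w+Mp^+),$$
which bounds $\psi_{i,y}(w)$ on both sides.

Pexider's equation now gives $\psi_{i,y}=L_i-yZ$ for linear forms $L_i,Z$. On $\Delta$ we have $Z=1$ and $L_i=f_i$, so $L_1,L_2,Z$ are independent. For $w\in D$ near $p$, the identity $\psi_{i,f_i(w)}(w)=0$ says that $f_i(w)=L_i(w)/Z(w)$. Lemma 4 finishes the proof. ∎

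### Part 3: One agent and her observers

Fix three alternatives $a,b,d$ and voters $v_a,v_b,v_d$ for them. In this part we look at a score only through its differences
$$t^1=t^{ab},\qquad t^2=t^{bd},\qquad t^3=t^{da}.$$
Let $z$ trust these three voters with weights $p=(p_a,p_b,p_d)$ in the probability triangle $\Delta$. Let $S(p)$ be her score. We identify $p$ with $p_ae_a+p_be_b+p_de_d$.

An *observer* is a new nonvoter whom nobody trusts, with a list $x$ on $\{z,v_a,v_b,v_d\}$ that sums to $1$. Let $H_x(p)$ be her score. Let $T(p)$ be the score of an observer who trusts only $z$. Any number of observers can be added without affecting other scores.

Call a score-valued function $F$ on $\Delta$ *compatible* if $F^i+rT^i$ is straight for all $i$ and all rational $r\ge0$. Each $H_x$ is compatible, because $nH_x+n'T$ is the score of a group for integers $n\geq1$ and $n'\geq0$.

**Lemma 7.** *We have $T(p)=\sigma_2p$. Every compatible function is affine. For every $r\ge0$, some group of observers has score $rT$.*

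*Proof.*

**Step 1: $T$ is injective on the interior of $\Delta$.** By symmetry and Lemma 3, the zero sets of $T^1,T^2,T^3$ are the three medians. If $T$ took the same value at two interior points, it would be constant on the chord through them. This chord meets some median, so it lies in a zero set and is that median. But $T$ vanishes at the center and not at a vertex.

By invariance of domain, $T$ maps the interior homeomorphically onto a connected open subset of the plane.

**Step 2: Compatible functions.** Let $F$ be compatible. We prove two statements.

- (A) If no $T^i$ is projective, then $F=\alpha T+\beta$ for a scalar $\alpha$ and a constant vector $\beta$.
- (B) If $T$ is affine, then $F$ is affine.

Apply Lemma 5 to each pair $F^i,T^i$. In cases 1 and 2 we have $F^i=\varphi_i(T^i)$ on the interior. This is clear in case 2. In case 1, suppose $T^i(p)=T^i(q)$. Approaching $q$ through larger and through smaller values of $T^i$ gives $F^i(p)=F^i(q)$. Step 1 shows that $\varphi_i$ is continuous.

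Under (A), case 3 does not occur, and Pexider's equation applied to $F^1+F^2+F^3=0$ gives the claim.

Under (B), case 3 makes $F^i$ affine, since it has the same denominator as $T^i$. Such an $F^i$ is the sum of an affine function of $T^1$ and an affine function of $T^2$. Absorbing these terms into Pexider's equation shows that the remaining $\varphi_i$ are affine too. Both conclusions extend to the boundary by continuity.

**Step 3: Some $T^i$ is projective.** Suppose not. By (A),
$$H_x=\alpha(x)T+\beta(x),$$
where $\alpha$ and $\beta$ are continuous. At the list concentrated on $z$ we have $\alpha=1$ and $\beta=0$. On lists that avoid $z$ we have $\alpha=0$ and $\beta(x)=S(x)$.

So $\alpha$ takes every value in $[0,1]$. For each $r\ge0$, some group of observers therefore has score $rT$ plus a constant. Adding $z$ to that group shows that $S$ is compatible. By (A), and by evaluating at the center and at a vertex, $S=(\sigma_1/\sigma_2)T$.

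Now let $x$ range over the triangle with corners $z,v_a,v_b$, and fix $i$. The function $T^i$ takes every value $\tau\in[-\sigma_2,\sigma_2]$. By Lemma 2 applied to the observer's own list, $\beta^i+\tau\alpha$ is straight for each such $\tau$. So Lemma 5 applies to
$$f=\beta^i+\sigma_2\alpha,\qquad g=\beta^i-\sigma_2\alpha.$$

Case 1 fails: $(f,g)$ equals $(\sigma_2,-\sigma_2)$ at the corner $z$, and equals $(0,0)$ at the zero of $S^i$ on the side $[v_a,v_b]$. Case 2 fails: $\alpha$ vanishes on that side while $\beta^i$ is nonconstant there, and $\alpha$ is not identically zero. Hence $\alpha,\beta^i$ are projective.

All three $\beta^i$ thus share the denominator of $\alpha$. On the side $[v_a,v_b]$, the function $\beta^1=S^1$ equals $\pm\sigma_1$ at the ends and $0$ at the midpoint. The denominator is therefore equal at the two ends, so $S$ is affine on this side.

By symmetry, $S(p)=\sigma_1p$ on the boundary of $\Delta$. On a chord along which $p^i$ is constant, $S^i$ has equal values at the ends and so is constant. Hence $S(p)=\sigma_1p$ throughout. This makes $T$ affine, contrary to our supposition.

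**Step 4: $T$ is linear.** By Step 3 and symmetry, all the $T^i$ are projective. Their zero sets and their values at the vertices force
$$T^{ab}(p)=\sigma_2\,\frac{p_a-p_b}{p_a+p_b+\eta p_d}$$
for some $\eta>0$, and likewise for the other pairs. Evaluate $T^{ab}=T^{ad}-T^{bd}$ where $p_d=0$, and cancel $p_a-p_b$. This gives
$$(p_a+\eta p_b)(p_b+\eta p_a)=\eta.$$
Letting $p_a\to\frac12$ yields $(1+\eta)^2=4\eta$, so $\eta=1$ and $T(p)=\sigma_2p$.

By (B), all compatible functions are affine, including each $H_x$. If $x$ gives equal weights to the three voters, symmetry makes $H_x$ a multiple of $T$. The multiple moves continuously from $0$ to $1$ as the weight on $z$ does. Sums of such scores give every $rT$. ∎

### Part 4: Find a common denominator

From now on, every alternative has the same positive number of voters. By IIS, this can be arranged by adding isolated voters.

**Lemma 8.** *Fix all lists except $w_z$. Then all the differences $t_c^{ab}$, over all agents $c$ and all $a,b$, are linear forms in $w_z$ divided by one common linear form. This denominator is positive on admissible lists.*

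*Proof.* Fix three alternatives and a voter for each, and use the notation of Part 3. Add an observer $o$ who trusts only $z$. The list $w_z$ still ranges over the original agents only.

First let $w_z$ range over $\Delta$. Then $t_o=T$, and by Lemma 7 each $t_c+rT$ is the score of a group. So $t_c$ is compatible, and therefore affine on $\Delta$.

For all large integers $n$, the group score $t_c+nt_o$ is affine and injective on $\Delta$. By Lemma 6, each of
$$t_o,\qquad t_c+nt_o,\qquad t_c+(n+1)t_o$$
is a ratio of linear forms on the whole admissible cone. Their first differences are nonconstant and satisfy a linear relation with nonzero coefficients, so their denominators are proportional. Hence $t_c$ can be written with the denominator of $t_o$, whatever $c$ is.

Two triples that share a pair $a,b$ give proportional denominators, because $t_o^{ab}$ is nonconstant. Any two triples are linked by a sequence of such overlaps. ∎

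**Lemma 9.** *Fix the agents and their votes. The scores are rational functions of the weights. Write them in lowest terms over a common denominator, $t_c=P_c/Z$. Then $Z$ and all $P_c$ are linear in each list. With a suitable sign, $Z>0$ and the formula holds for all admissible weights.*

*Proof.* We first show that a function $f$ on an open orthant is rational if it is projective in each variable separately. Write $f=f(x,y)$, where $x$ is one variable. By induction, $f_j(y)=f(j,y)$ is rational for $j=1,2,3$. If $f_1\equiv f_2$, then $f$ does not depend on $x$. Otherwise, preservation of cross ratios gives
$$(x-3)(f-f_1)(f_2-f_3)+(x-1)(f-f_3)(f_2-f_1)=0.$$
This equation is linear in $f$. The coefficient of $f$ is not identically zero, as $x=3$ shows. So $f$ is rational.

By Lemma 8, the scores are therefore rational on positive weights. Choose $Z$ and the coordinates of all $P_c$ to have no common factor, which determines them up to a constant. The identity $Zt_c=P_c$ extends to all admissible weights by continuity.

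For generic values of the lists other than $w_z$, these polynomials still have no common factor. Indeed, their common complex zero set has codimension at least two, and so does its generic fiber. The linear forms of Lemma 8 have no common factor either, because $t_z$ is nonconstant in $w_z$. The two representations thus agree up to a constant. So $Z$ and $P_c$ are linear in $w_z$ for generic values of the other lists, and hence for all values.

Choose the sign so that $Z>0$ at some admissible point. At any point where $Z>0$, vary one list $w_z$. Then $Z$ is a nonzero linear denominator of the nonconstant $t_z$. It is therefore a positive multiple of the denominator in Lemma 8, and stays positive on all admissible $w_z$. Any two admissible points are joined by such changes, passing through positive weights. ∎

### Part 5: Identify the coefficients

Fix the voters $W$, and write $Z_U$ and $P_{U,c}$ for the polynomials belonging to the nonvoter set $U$. By Lemma 9,
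$$Z_U=\sum_s\lambda(s)w^s,\qquad P_{U,c}=\sum_s\mu_c(s)w^s,$$
where the sums run over selections and the coefficients are so far unknown. We have $\lambda(s)\ge0$, since it is a limit of positive values of $Z_U$. If $s$ has no cycle, then $\lambda(s)>0$, since it is a value of $Z_U$ at admissible weights.

**Factorization.** Let $K\subseteq U$, and restrict the lists of $K$ to $K\cup W$. Take the other lists positive. By IIS, the scores in $K$ are those of the network on $K\cup W$. As one list $w_z$ with $z\in K$ varies, both $Z_U$ and $Z_K$ are linear denominators of the nonconstant $t_z$, so their ratio stays fixed. Hence
$$Z_U=Z_KY,\qquad P_{U,c}=P_{K,c}Y\quad(c\in K),\tag{4}$$
where $Y$ is a polynomial in the lists outside $K$.

**Normalization.** We may permute voters who cast the same vote, or permute the alternatives together with their voters. Such a symmetry multiplies $Z_U$ by a positive constant. The constant is $1$, because the symmetry has finite order.

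These symmetries act transitively on $W$, so all coefficients of $Z_{\{u\}}$ are equal. By (4) with $K=\{u\}$, applied to each $u$ in turn, all selections $s:U\to W$ have the same coefficient. Normalize it to $1$, also for $U=\emptyset$. Now $\lambda$ is invariant under renaming nonvoters as well.

Suppose $s(K)\subseteq K\cup W$. Let $s^K$ be obtained from $s$ by redirecting all members of $K$ to a fixed voter. Comparing coefficients in (4) gives
$$\lambda(s)=\lambda(s|_K)\,\lambda(s^K),\qquad \mu_c(s)=\mu_c(s|_K)\,\lambda(s^K)\quad(c\in K).\tag{5}$$

**The denominator.** Let $\kappa>0$ be the coefficient of the selection $u\to v\to\text{voter}$ on two nonvoters. Define $\theta_k\ge0$ by letting $\kappa^k\theta_k$ be the coefficient of a single $k$-cycle. Three reductions follow from (5).

- Suppose nobody selects $u$, and $u$ selects a voter. Taking $K=U\setminus\{u\}$ shows that deleting $u$ leaves $\lambda$ unchanged.
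- Suppose nobody selects $u$, and $u$ selects a nonvoter. With the same $K$, the first reduction gives $\lambda(s^K)=\kappa$. So $u$ contributes a factor $\kappa$.
- Suppose every nonvoter is selected. Then $s$ permutes $U$. Take $K$ to be one of its cycles, of length $k$. By the first reduction, $\lambda(s)=\kappa^k\theta_k\,\lambda(s|_{U\setminus K})$.

By induction, $\lambda$ is given by the formula of Definition 4.

**The numerator.** For a voter $c$, formula (1) is immediate. For a nonvoter $c$, let $K$ be the set of nonvoters visited by following $s$ from $c$.

If this path ends at a voter for $a$ after $\ell$ steps, then $s|_K$ is a chain. Evaluating $P_{K,c}=Z_Kt_c$ on that chain gives $\mu_c(s|_K)=\lambda(s|_K)\sigma_\ell e_a$.

If the path enters a cycle, then $s|_K$ selects no voter. The coefficient $\mu_c(s|_K)\in V$ is then invariant under every permutation of the alternatives, so it is zero.

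In both cases (5) gives $\mu_c(s)=\lambda(s)\nu_c(s)$. This proves (1).

Finally, the parameters are determined by the scores of the test networks in Example 1. By Lemma 1, those scores are determined by $R$ and are unaffected by isolated voters. So the parameters are unique and do not depend on $W$. This completes the proof of Theorem 1. ∎

**Example 2.** Take $\kappa=1$ and all $\sigma_\ell=1$. Ann and Ben each give weight $3$ to the other and weight $1$ to an outside fan of restaurant $a$. They dine with Cleo, who votes for $b$. The group's score is
$$\frac{14}{7+9\theta_2}\,e_a+e_b.$$
For $\theta_2=0$, as under the random walk, they are sent to $a$. For $\theta_2=1$, Ann and Ben delegate independently and are silent whenever they choose each other, and the group is sent to $b$.

**Example 3.** Let $|A|\ge3$, let $h_c$ be the scores of the group random walk, and put $t_c(a)=\log_2(1+h_c(a))$. This system satisfies Axioms 1–6, 8 and 9. It advises individuals exactly as the walk does, so it satisfies Axiom 7 for groups of size one.

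It is not a delegation system. A chain would give $\sigma_1=1$, while an agent divided evenly between voters for $a$ and $b$ has $t^{ad}=\log_2\frac32\ne\frac12$. So Theorem 1 needs trust consistency for groups.

## 6 Singling Out the Random Walk

Theorem 1 leaves the distance weights and the cycle weights unrelated. Local unanimity ties both sequences to a single number.

**Theorem 2.** *Let $|A|\ge3$. A system satisfies Axioms 1–8 if and only if it is a damped group random walk. The group random walk is the only system that satisfies Axioms 1–9.*

*Proof.* Proposition 1 shows that these systems satisfy the axioms.

**Step 1: Locate the walks.** By Theorem 1, a damped walk is a delegation system, and by Lemma 1 its scores agree with (1) in $V$. On the three test networks, equation (2) gives the scores
$$\gamma\delta^\ell e_a,\qquad \frac{\gamma\delta e_a+\kappa\gamma\delta^2e_b}{1+\kappa},\qquad \frac{\gamma\delta e_a}{1+\kappa(1-\delta^k)}.$$
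So its delegation parameters are the same $\kappa$ and
$$\sigma_\ell=\gamma\delta^\ell\quad(\ell\ge1),\qquad\theta_k=1-\delta^k.\tag{6}$$
For $\delta=1$ this is the familiar forest formula for absorption probabilities [12, 19]. It remains to show that Axiom 8 forces (6) on any delegation system.

**Step 2: The distance weights.** Let $u$ trust only $v$. Give $v$ two disjoint paths, one of length $\ell\geq 1$ to a voter for $a$ and one of length $1$ to a voter for $b$. By varying her weights, we can give the first path any probability $q\in(0,1)$. Then
$$t_v=q\sigma_\ell e_a+(1-q)\sigma_1e_b,\qquad t_u=q\sigma_{\ell+1}e_a+(1-q)\sigma_2e_b.$$
Unless $\sigma_\ell/\sigma_1=\sigma_{\ell+1}/\sigma_2$, some $q$ gives $u$ and $v$ different unique recommendations. So $\sigma_\ell=\gamma\delta^\ell$ for some $\gamma,\delta>0$.

**Step 3: The cycle weights.** Fix $k\ge2$, and write $\theta=\theta_k$ and $\rho=\delta^k$. Take nonvoters $u,v,r,y$, and three further nonvoters $X_1,X_2,X_3$ who trust only voters. The remaining trust relations have weight $1$:

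| Agent | Trusts |
|---|---|
| $u$ | $v$ and $y$ |
| $v$ | $r$ and $X_1$ |
| $r$ | $X_2$, and $y$ through a path of $k-1$ edges |
| $y$ | $r$, $X_3$, and $u$ through a path of $k-1$ edges |

The inner agents of the two paths are new nonvoters with one trustee each. There are two cycles of length $k$, one through $u,y$ and one through $y,r$. The only other cycle passes through all of $u,v,r,y$, so it never occurs in a selection that leads one of them to an $X_j$.

For $c\in\{u,v,y\}$, let $M_{cj}$ be the sum of $\delta^{\text{path length}}\,\theta^{\text{number of cycles}}$ over those choices of $u,v,r,y$ that lead $c$ to $X_j$. Enumerating the paths gives, with rows $u,v,y$,
$$M=\begin{pmatrix}\delta^2(5+\theta)&5\delta^3&\delta^2(4+\rho)\\ \delta(8+4\theta)&\delta^2(5+\theta)&2\delta\rho\\ 2\delta\rho&\delta^2(4+\rho)&8\delta\end{pmatrix}.$$
For instance, $u$ arrives at $X_1$ only by $u\to v\to X_1$. This leaves six choices for $y$ and $r$, of which one forms a cycle. Expanding the determinant gives
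$$\det M=8\delta^5(\theta+\rho-1)^2.$$

Every selection of positive weight carries the same power of $\kappa$. Hence $t_c$ is a positive multiple of $\sum_jM_{cj}t_{X_j}$. Let $X_j$ trust one voter for each alternative, with equal weights except for a perturbation at $a$. This realizes $t_{X_j}=\xi_je_a$ in $V$, for any sufficiently small $\xi_j$ of either sign.

If $M$ were invertible, we could make $M\xi$ a small positive multiple of $(-1,1,1)$. Both trustees of $u$ would then be recommended $\{a\}$, while $u$ would be recommended $A\setminus\{a\}$. This violates Axiom 8. So $\theta_k=1-\delta^k$. Since $\theta_k\ge0$, we also get $\delta\le1$, and (6) follows.

**Step 4: The constants.** Lemma 1 reads scores off recommendations. Under Axiom 9, the proxy operation therefore preserves scores. Applied to chains it gives $\sigma_2=\sigma_1=1$, so $\gamma=\delta=1$.

The fork arises by this operation from an agent divided evenly between voters for $a$ and $b$. Hence $t^{ab}=0$ on the fork, which gives $\kappa=1$. ∎

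The third alternative cannot be dispensed with. The counterexample uses the $p$-harmonic functions of nonlinear potential theory [10], with $p=4$.

**Theorem 3.** *For $A=\{+,-\}$, some system satisfies Axioms 1–9 and is not a delegation system.*

*Proof.* Put $h_v=\pm1$ on the voters according to their votes, and require
$$\sum_vw_{uv}(h_v-h_u)^3=0\qquad(u\in U).\tag{7}$$
Recommend the sign of $\sum_{c\in C}h_c$, with a tie at zero.

**Step 1: The system is well defined.** Solving each equation for $h_u$ defines a continuous map of $[-1,1]^U$ into itself, so a solution exists by Brouwer's theorem.

Suppose $h$ and $h'$ both satisfy the equation at $u$, and $h-h'$ is maximal at $u$. Comparing the two equations term by term shows that $h-h'$ is maximal at every trustee of $u$. The maximum thus propagates to a voter, which proves uniqueness. Uniqueness and compactness give continuity in the weights. Axioms 1–6, 8 and 9 now follow directly.

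**Step 2: Trust consistency.** Fix all lists except that of $z$. For $y\in[-1,1]$, let $h^y$ be the solution obtained by replacing the equation at $z$ with $h_z=y$. For $y<y'$, the same propagation argument gives
$$0\le h_c^{y'}-h_c^y\le y'-y,$$
and the first inequality is strict exactly when $c$ reaches $z$. So each group's total is constant or strictly increasing in $y$.

For an admissible list $w$ of $z$, the function $\Psi_w(y)=\sum_vw_v(h_v^y-y)^3$ is nonincreasing. Its unique zero is the true value of $h_z$. Since $\Psi_{w+w'}=\Psi_w+\Psi_{w'}$, the zero for $w+w'$ lies strictly between the other two zeros, unless all three coincide. The same then holds for each group's total, which gives Axiom 7.

**Step 3: It is not a delegation system.** An agent who trusts only a $+$ voter ties with one $-$ voter, so we would need $\sigma_1=1$. An agent who gives weights $8$ and $1$ to a $+$ voter and a $-$ voter has $h=\frac13$. Three such agents therefore tie with one $-$ voter. A delegation system with $\sigma_1=1$ gives this group the margin $3\cdot\frac79-1>0$. ∎

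## 7 Discussion and Conclusions

With at least three alternatives, a designer who accepts the basic and consistency axioms has three things left to choose: how to discount distant opinions, how to weigh undecided trustees, and how to weigh cycles. Local unanimity reduces these choices to three numbers, and the proxy axiom fixes all three. Under Axioms 1–9, trust propagation is thus a consequence.

This is one answer to the request in [13] for a family of acceptable group systems. Lev and Tennenholtz expected internal consistency to be the easiest axiom to give up. We keep it, in a stronger form, and omit their star-group axioms and the cancellation clause of their positive response axiom. Our results therefore do not conflict with their impossibility theorem. Members can still be favored: when all $\sigma_\ell<1$ for $\ell\geq1$, a member's own vote outweighs any single relayed opinion.

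Several questions remain. We have not treated agents who reach no voter, and we do not know whether continuity follows from the other axioms. Theorem 3 shows that the binary family contains further systems, but does not classify it. Finally, damped walks are computed by solving linear equations, whereas (1) has exponentially many terms. It would be useful to know exactly which delegation systems can be evaluated efficiently.
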